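# The Tail of the Last Iterate of SGD under Heavy-Tailed Noise and an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A run that may be stopped at any time is judged by the distribution of its current error. We determine the best possible tail of this distribution, up to logarithmic factors, for SGD on smooth convex objectives whose gradient noise has a bounded $p$th moment, $1<p\le2$. Let $q=p/(p-1)$. Reaching typical error $b$ by time $t$ requires jumps of length about $D=1/(tb^q)$. We prove that these jumps force a Pareto tail $\mathbb P\{\text{error}>\varepsilon\}\approx(Db/\varepsilon)^q$ for $b\le\varepsilon\le D^2$. The lower bound covers every rule that moves in the span of a bounded number of recent gradients. It is attained by clipped SGD with a step size that *rises* after each large update. For predetermined schedules, the tail index drops from $q$ to $1$.

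These laws give the exact confidence exponents, with and without a confidence input, and the exact convergence exponent of every moment. They solve the fixed-time problem left open by Peng, Tang, and Jia (2026), whose upper and lower bounds both turn out to be loose. Under finite variance, the rate $t^{-1/2}$ costs the confidence factor $\delta^{-1/4}$. The optimal root-mean-square error is $t^{-1/2}$ for adaptive step sizes and $t^{-3/7}$ for predetermined ones.

## 1 Introduction

Training runs are extended, cut short, and checkpointed at times that the optimizer does not know. Under heavy-tailed noise, a checkpoint may fall shortly after a rare large update, before the iterate has recovered. We ask how often this must happen, how bad such checkpoints must be, and how the step size should respond.

We consider a smooth convex objective $f$ with gap $G(x)=f(x)-f^\star$, and unbiased stochastic gradients with a bounded central $p$th moment. Put
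$$
q=\frac p{p-1},\qquad \alpha_p=\frac1q,\qquad \beta_p=\frac1{q+1/2}=\frac{2(p-1)}{3p-1}.
$$
With a known horizon $T$, the last iterate of clipped SGD attains the statistical rate $T^{-\alpha_p}$ with logarithmic dependence on the failure probability $\delta$ (Liu, 2026; Jiang et al., 2026).

Peng et al. (2026) showed that this fails without a horizon. They study *gradient-only rules*, which move along the current stochastic gradient with an arbitrary adaptive step. With polylogarithmic dependence on $1/\delta$, the best exponent for these rules is $\beta_p$. For $r\in(\beta_p,\alpha_p]$, they obtain the fixed-time error $\tilde O(\delta^{-c}t^{-r})$, where $c$ equals
$$
c_{\rm in}(r)=(2q+1)(r-\beta_p)\qquad\text{or}\qquad c_{\rm free}(r)=\frac{c_{\rm in}(r)}{(q+1)r-1},\tag{1}
$$
according as the schedule does or does not receive $\delta$. Their lower bound is $c\ge r-\beta_p$, and they leave the optimal exponent $c^\star(r)$ open. At $p=2$ and $r=1/2$, their bounds place it in $[1/10,1/2]$.

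### 1.1 Main Results

We answer this question by determining the whole tail. For rules with typical error $b$ at time $t$, and with $D=1/(tb^q)$, the optimal tail is
$$
\mathbb P\{G(x_t)>\varepsilon\}\approx\Bigl(\frac{Db}{\varepsilon}\Bigr)^{q},\qquad b\le\varepsilon\le D^2.\tag{2}
$$
Theorem 2 attains (2) at every time. Theorem 3 shows that no rule improves on it at all times. The range in (2) closes exactly when $b=t^{-\beta_p}$, so $\beta_p$ is the rate at which the Pareto tail first appears. For clipped SGD with predetermined step sizes and thresholds, the lower bound holds with the power $1$ in place of $q$ (Theorem 4).

Where do the two indices come from? A slope of size $b$ can be carried entirely by $tb^q=1/D$ gradient spikes, so each spike must move the iterate by about $D$. Such a jump may land on a wall of slope $\varepsilon/D$, where the gap is $\varepsilon$. The noise can hide that wall for $(D/\varepsilon)^q$ rounds, and the fraction of time spent on walls is then (2). A method that keeps its usual step size $1/(tb)$ needs longer to come down, and it spends the fraction $Db/\varepsilon$ there. Our rule raises its step size after a jump and comes down as fast as the noise permits.

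As a consequence, adaptivity divides both exponents in (1) by $q$ (Theorem 5). In particular,
$$
c^\star(r)=\frac{3p-1}{p}\,(r-\beta_p).
$$
Table 1 lists the results under finite variance.

| Guarantee at each fixed time | Predetermined schedules | Adaptive step sizes |
|---|---|---|
| Confidence $1-\delta$, with $\delta$ as input | $\delta^{-1/2}t^{-1/2}$ | $\delta^{-1/4}t^{-1/2}$ |
| Confidence $1-\delta$, one run for all $\delta$ | $\delta^{-1}t^{-1/2}$ | $\delta^{-1/2}t^{-1/2}$ |
| $(\mathbb E\,G^2)^{1/2}$ | $t^{-3/7}$ | $t^{-1/2}$ |
| $(\mathbb E\,G^4)^{1/4}$ | $t^{-7/17}$ | $t^{-3/7}$ |

*Table 1: Optimal exponents at $p=2$. The upper bounds for predetermined schedules follow from Peng et al. (2026). The upper bounds for adaptive step sizes and all matching lower bounds are proved here.*

### 1.2 Techniques and Organization

Our step size is self-exciting: a large update raises later steps, which can produce further large updates. We show that this cascade is subcritical. We then compare the best iterates of nested windows that end at the target time. The loss between two windows is controlled by the movement observed in them, and Markov's inequality for this movement gives the index $q$.

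The lower bound ties progress in one coordinate to displacement in logarithmically many others. Each of these carries a hidden wall with a different slope, and we count the time spent on the walls.

Sections 3–5 state the results. Appendix A discusses related work, Appendix B lists open problems, and Appendices C–E contain the proofs.

## 2 Problem Setting

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex with a $1$-Lipschitz gradient. The run starts at $x_1=0$, and some minimizer satisfies $\|x^\star\|\le1$.

**Assumption 2 (Oracle).** Let $\mathcal F_{t-1}$ be generated by an independent seed and the first $t-1$ rounds, and let $\mathbb E_{t-1}$ denote conditional expectation given $\mathcal F_{t-1}$. At the $\mathcal F_{t-1}$-measurable query $x_t$, the oracle returns $g_t$ with
$$
\mathbb E_{t-1}g_t=\nabla f(x_t),\qquad \mathbb E_{t-1}\|g_t-\nabla f(x_t)\|^p\le1 .
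$$

An *instance* is an objective and an oracle that satisfy both assumptions. General smoothness $L$, radius $R$, and noise level $\sigma$ reduce to this case by rescaling, which multiplies the upper bounds by $R\max\{LR,\sigma\}$. We write $\operatorname{clip}(g,\lambda)$ for the projection of $g$ onto the centered ball of radius $\lambda$.

**Definition 1 (Rules).** A rule has *window $w$* if
$$
x_{t+1}-x_t\in\operatorname{span}\{g_s:t-w<s\le t\},
$$
with coefficients that may depend measurably on the entire history and the seed. Gradient-only rules, $x_{t+1}=x_t-c_tg_t$ with $c_t\ge0$, have window $1$. A *predetermined schedule* runs $x_{t+1}=x_t-\eta_t\operatorname{clip}(g_t,\lambda_t)$ with arbitrary deterministic $\eta_t\ge0$ and $\lambda_t\in(0,\infty]$.

All rules are horizon-free and output their current iterate. A *fixed-time* bound holds with probability at least $1-\delta$ at each deterministic $t$, on every instance. The notation $\tilde O$ hides constants and powers of $\log(2t/\delta)$ that do not depend on the instance or its dimension.

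## 3 Adaptive Step Sizes: A Tail of Index $q$

### 3.1 A Horizon-Free Upper Bound

Call a target sequence $(b_t)$ *admissible* if $b_1=1$, $b_t$ is nonincreasing, and $t^{1/q}b_t$ is nondecreasing. An example is $b_t=t^{-r}$ with $0\le r\le\alpha_p$. Define
$$
D_t=\frac1{tb_t^q},\qquad \eta_t=\frac1{tb_t},\qquad \theta_t=\frac1{48\log(et)},\qquad M_t=2+\|x_t\|.
$$
Our rule is
$$
\gamma_t^p=\eta_t^p+\theta_t\sum_{t/2\le s<t}\frac{\gamma_s^p+\|x_{s+1}-x_s\|^p}{t-s},
\qquad
x_{t+1}=x_t-\operatorname{clip}\Bigl(\frac{\gamma_tg_t}{M_t},D_t\Bigr).\tag{3}
$$
This is clipped SGD with a predictable step size and threshold, so it is a gradient-only rule. Apart from the iterate, it stores only scalars. Up to logarithms, a jump of length $h$ raises the step size $j$ rounds later to at least $hj^{-1/p}$. This is the usual step size for solving a problem of radius $h$ in $j$ rounds.

**Theorem 2 (Tail upper bound).** *Let Assumptions 1 and 2 hold, and run (3) with an admissible sequence. There is an absolute constant $C$ such that, for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
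$$
G(x_T)\le C\log^8\!\Bigl(\frac{2T}{\delta}\Bigr)\Bigl[b_T+\min\bigl\{D_Tb_T\,\delta^{-1/q},\;D_T^2\bigr\}\Bigr].\tag{4}
$$

The choice $\delta=(D_Tb_T/\varepsilon)^q$ gives the upper half of (2). For $b_t=t^{-\beta_p}$ we have $D_t^2=b_t$, and a union bound over $T$ recovers the time-uniform exponent $\beta_p$ of Peng et al. (2026, Theorem 2).

### 3.2 A Matching Lower Bound

For an integer $N\ge2$ and $0<b\le1/16$, put
$$
K=\lceil\log_2(N/b)\rceil,\qquad \Lambda=(C_pwK)^{C_p},
$$
where $C_p$ is a sufficiently large constant that depends only on $p$.

**Theorem 3 (Tail lower bound).** *Let $\Lambda b\le1$. Suppose that a rule with window $w$ satisfies $\mathbb P\{G(x_N)>b\}\le1/2$ on every instance of dimension $K+1$. Then there are such an instance and an integer $n<N$ with the following properties. The number $D=1/(nb^q)$ is at most $\Lambda$, and for every $\varepsilon\in[b,D^2/\Lambda]$,*
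$$
\max_{n\le t\le4n}\mathbb P\{G(x_t)>\varepsilon\}\ge\frac1\Lambda\Bigl(\frac{Db}\varepsilon\Bigr)^q.\tag{5}
$$
*The oracle of this instance uses i.i.d. samples.*

To compare with (4), take $b=b_N$ for an admissible sequence. Then $b\le b_n$, so $D\ge D_n$ and $Db\ge D_nb_n$. Thus (5) matches (4) at the time scale $n$, and $n\ge b^{-q}/\Lambda$. The time of failure cannot be prescribed, because a rule may be tuned to any single horizon.

## 4 Predetermined Schedules: A Tail of Index $1$

Could an irregular schedule imitate (3) without observing the jumps? The next theorem shows that it cannot. It assumes no monotonicity of the step sizes or thresholds.

**Theorem 4 (Lower bound for predetermined schedules).** *Let $w=1$ and $\Lambda b\le1$. Suppose that a predetermined schedule satisfies $\mathbb P\{G(x_N)>b\}\le1/2$ on every one-dimensional instance. Then there is an integer $n<N$ with $D=1/(nb^q)\le\Lambda$ such that, for every $\varepsilon\in[b,D^2/\Lambda]$, some one-dimensional instance with i.i.d. additive noise has*
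$$
\max_{n\le t\le4n}\mathbb P\{G(x_t)>\varepsilon\}\ge\frac1\Lambda\cdot\frac{Db}\varepsilon.\tag{6}
$$

*Idea of the proof.* A schedule that recovers quickly from a jump takes large steps whether or not the jump occurred. When the ordinary gradients point the wrong way, these steps cancel the progress made by the spikes. The progress must therefore come from rounds after which recovery is slow.

## 5 Exact Confidence and Moment Exponents

**Theorem 5 (Optimal exponents).** *Let $\kappa=q$ for the class of gradient-only rules, or for the class of rules with any fixed window. Let $\kappa=1$ for the class of predetermined schedules. In each class, the following hold.*

1. *For $r\in(\beta_p,\alpha_p]$ and rules that receive $\delta$, the smallest $c$ for which the fixed-time bound $\tilde O(\delta^{-c}t^{-r})$ is attainable is $c_{\rm in}(r)/\kappa$.*
2. *For the same $r$ and one rule that serves all $\delta$, the smallest such $c$ is $c_{\rm free}(r)/\kappa$.*
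3. *For $k\ge1$, the supremum of the exponents $r$ for which $(\mathbb E\,G(x_t)^k)^{1/k}=\tilde O(t^{-r})$ is attainable is*
$$
r_k=\frac1q\quad(k\le\kappa),\qquad r_k=\Bigl(q+\frac{k-\kappa}{2k-\kappa}\Bigr)^{-1}\quad(k\ge\kappa).
$$

*For $\kappa=q$, the rule (3) attains all three exponents.*

With a confidence input, one run of (3) attains the entire tradeoff in part 1. Its error is
$$
\tilde O\bigl(\min\{t^{-\beta_p},\;\delta^{-1/q^2}t^{-1/q}\}\bigr).\tag{7}
$$

## 6 Discussion

For adaptive step sizes, an unknown horizon costs only logarithmic factors in the moments of order at most $q$. It costs a polynomial factor in every higher moment, and the exponent decreases to $\beta_p$ as the order grows. For predetermined schedules, the polynomial cost begins immediately above the first moment.

Adaptivity therefore gives a polynomial gain even when all problem parameters are known. The rule (3) obtains this gain by raising the step size after a large gradient, whereas AdaGrad (Duchi et al., 2011) lowers it. Clipping limits the size of the jump, and the larger steps that follow limit the duration of its effect.

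Our lower bounds concern rules with a bounded window. The running-average method of Peng et al. (2026, Theorem 9) lies outside this class and avoids the Pareto tail.

## A Related Work

*Last iterates under heavy-tailed noise.* The closest work is Peng et al. (2026). Their Theorem 5 states that, under Assumptions 1 and 2 and for $r\in(\beta_p,\alpha_p]$, a predetermined schedule satisfies
$$
\mathbb P\bigl\{G(x_{t+1})\le C_p\,t^{-r}\delta^{-c}\log^4(100t^2/\delta)\bigr\}\ge1-\delta\qquad(t\ge1).\tag{8}
$$
Here $c=c_{\rm in}(r)$ for a schedule that depends on $\delta$, and $c=c_{\rm free}(r)$ for one that does not. We use (8) only for the attainability claims with $\kappa=1$ in Theorem 5. Their time-uniform lower bound at constant confidence is a separate statement that our results do not imply. Parletta et al. (2024) bound the expected last-iterate error for Lipschitz objectives.

*Sources of the techniques.* Counting the progress that rare spikes allow is due to Peng et al. (2026), who build on the overshoot construction of Kornowski and Shamir (2024). Their Theorem 8 also attaches auxiliary coordinates to each spike, an idea related to Drori and Shamir (2020). We add walls at all slopes and measure how long each overshoot lasts.

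Using recent iterates as comparators goes back to Shamir and Zhang (2013), and halving windows appear in Jain et al. (2021). Step sizes based on the distance traveled appear in DoG (Ivgi et al., 2023). The recursion for $\gamma_t^p$ has the form of a GARCH model (Bollerslev, 1986). The exponential inequality in Lemma 7 is of the type introduced by Catoni (2012). Last-iterate rates that depend on the moment order also occur in bandit games, through a different mechanism (Fiegel et al., 2026).

## B Open Problems

We have not optimized the logarithmic factors, and (3) uses $p$ and the problem scales. The instance of Theorem 3 has logarithmic dimension and noise that depends on the query. We do not know the optimal adaptive tail in dimension one or under i.i.d. additive noise.

## C Proof of the Upper Bound

In this appendix, $C$ denotes an absolute constant that may change between occurrences. Write
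$$
\Delta_t=x_t-x_{t+1},\qquad a_t=\gamma_t^p+\|\Delta_t\|^p .
$$
Since $\|\nabla f(x_t)\|\le1+\|x_t\|$, we have $\mathbb E_{t-1}\|g_t\|^p\le M_t^p$. Also $\|\operatorname{clip}(v,\lambda)-v\|\le\|v\|^p\lambda^{1-p}$. Hence
$$
\|\Delta_t\|\le D_t,\qquad \mathbb E_{t-1}\|\Delta_t\|^p\le\gamma_t^p,\qquad
\Bigl\|\mathbb E_{t-1}\Delta_t-\frac{\gamma_t\nabla f(x_t)}{M_t}\Bigr\|\le\gamma_t^pD_t^{1-p}.\tag{9}
$$
Admissibility gives, for $s\le t$,
$$
\eta_t^p=D_t^pb_t^q=\frac{D_t^{p-1}}t,\qquad \frac1t\le\eta_t\le D_t\le1,\qquad
\frac{\eta_s}{\eta_t},\ \frac{D_s}{D_t}\in\Bigl[1,\frac ts\Bigr].\tag{10}
$$
For $T<8$, the bound (4) follows from $\|x_T-x^\star\|\le8$ and $b_T\ge8^{-1/2}$. Fix $T\ge8$, and write $b,D,\eta$ for $b_T,D_T,\eta_T$. Let $\ell=C_0\log(2T/\delta)$, where $C_0$ is a large absolute constant, so that $\ell\ge\log(eT)$. Put
$$
S_j=\sum_{s=T-j}^{T-1}a_s .
$$

### C.1 The Cascade Is Subcritical

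**Lemma 6 (Movement bounds).**

- *(a) For every $t$, $\mathbb E\,a_t\le4\eta_t^p$.*
- *(b) Except on probability $e^{-\ell}$, $\sum_{s<T}a_sD_s^{1-p}\le8\ell$.*
- *(c) For each integer $1\le j\le T/2$, except on probability $e^{-\ell}$, $S_j\le48\ell D^p(1+jb^q)$.*

**Proof.** For (a), induction and (10) give $\mathbb E\,a_s\le16\eta_t^p$ for $t/2\le s<t$. The kernel in (3) has total mass at most $1/48$. Hence $\mathbb E\gamma_t^p\le2\eta_t^p$, and (9) gives $\mathbb E\,a_t\le2\,\mathbb E\gamma_t^p\le4\eta_t^p$.

For (b) and (c), consider deterministic weights $v_s\ge0$ that vanish for $s\ge T$ and satisfy
$$
v_sD_s^p\le1,\qquad \sum_{s<t\le2s}\frac{\theta_tv_t}{t-s}\le\frac{v_s}6 .\tag{11}
$$
The variables $X_s=v_s\|\Delta_s\|^p$ lie in $[0,1]$, so $\mathbb E_{s-1}e^{X_s}\le\exp(2v_s\gamma_s^p)$. By Markov's inequality, $\sum_sX_s\le2\sum_sv_s\gamma_s^p+\ell$ except on probability $e^{-\ell}$. On this event, substituting (3) and using (11) gives
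$$
\sum_sv_sa_s\le3\sum_sv_s\gamma_s^p+\ell\le3\sum_sv_s\eta_s^p+\frac12\sum_sv_sa_s+\ell .
$$
Therefore
$$
\sum_sv_sa_s\le6\sum_sv_s\eta_s^p+2\ell.\tag{12}
$$

For (b), take $v_s=D_s^{1-p}$ for $s<T$. Then $v_sD_s^p=D_s\le1$ and $v_t\le2v_s$ for $s<t\le2s$, which gives (11). By (10), $\sum_sv_s\eta_s^p=\sum_{s<T}1/s\le\ell$.

For (c), take
$$
v_s=D^{-p}\Bigl(\frac sT\Bigr)^2\frac j{j+T-s}\qquad(s<T).
$$
The first condition in (11) follows from (10) and $p\le2$. For $s<t\le2s$ with $t<T$,
$$
\frac{v_t}{v_s(t-s)}\le4\Bigl(\frac1{t-s}+\frac1{j+T-t}\Bigr).
$$
There are at most $s$ such values of $t$, so the right side sums to at most $8\log(es)$. Since $\theta_t\le\theta_s$, the second condition holds. Finally, (10) gives $\sum_sv_s\eta_s^p\le jb^q\ell$, while $v_s\ge D^{-p}/8$ for $T-j\le s<T$. Now apply (12). $\blacksquare$

### C.2 A Comparison Inequality

**Lemma 7 (Comparison at a fixed scale).** *Fix $\tau\ge1$, $\rho>0$, and an $\mathcal F_{\tau-1}$-measurable point $z$. Let $\Phi(x)=(\rho^2+\|x-z\|^2)^{1/2}$. Except on probability $e^{-\ell}$, for all $n\ge\tau$,*
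$$
\Phi(x_n)+\sum_{s=\tau}^{n-1}\frac{\gamma_s[f(x_s)-f(z)]}{M_s\Phi(x_s)}
\le\Phi(x_\tau)+\rho\ell+\sum_{s=\tau}^{n-1}a_s\bigl(3\rho^{1-p}+D_s^{1-p}\bigr).\tag{13}
$$

**Proof.** Put $Y_s=-\langle\nabla\Phi(x_s),\Delta_s\rangle/\rho$. The function $\Phi$ is $1$-Lipschitz and $\rho^{-1}$-smooth. Since $\min\{y,y^2\}\le y^p$ for $y\ge0$,
$$
\Phi(x_{s+1})\le\Phi(x_s)+\rho Y_s+2\rho^{1-p}\|\Delta_s\|^p .
$$
Convexity of $f$ and (9) give
$$
\rho\,\mathbb E_{s-1}Y_s\le-\frac{\gamma_s[f(x_s)-f(z)]}{M_s\Phi(x_s)}+\gamma_s^pD_s^{1-p}.
$$
Every real $y$ satisfies $e^{y-|y|^p}\le1+y+|y|^p$. For $|y|\le1$, this follows from $e^y\le1+y+y^2$. For $|y|>1$, the left side is at most one and the right side is at least one. Thus
$$
\exp\sum_{s=\tau}^{n-1}\bigl(Y_s-\mathbb E_{s-1}Y_s-|Y_s|^p-\mathbb E_{s-1}|Y_s|^p\bigr)
$$
is a supermartingale. By Ville's inequality, it stays at most $e^\ell$ except on probability $e^{-\ell}$. Since $|Y_s|^p+\mathbb E_{s-1}|Y_s|^p\le\rho^{-p}a_s$, summation proves (13). $\blacksquare$

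### C.3 Proof of Theorem 2

Let $\mathcal E$ be the event on which all of the following hold:

- Lemma 6(b), and Lemma 6(c) for all powers of two $j\le T/2$.
- Inequality (13) for $(\tau,z,\rho)=(1,x^\star,1)$.
- Inequality (13) for $z=x_\tau$, all $\tau\le T$, and all $\rho\in2^{\mathbb Z}\cap[1/T,16\ell]$.

For large $C_0$, a union bound gives $\mathbb P(\mathcal E)\ge1-\delta/2$. We work on $\mathcal E$ and define
$$
m_j=\min\{G(x_s):T-j<s\le T\},
$$
so that $m_1=G(x_T)$.

*Radius and the longest window.* For $z=x^\star$, the right side of (13) is at most $35\ell$ for $n\le T$. All terms on the left are nonnegative. Hence $\Phi(x_s)\le35\ell$ and $M_s\le38\ell$ for $s\le T$, and $\sum_{s<T}\gamma_sG(x_s)\le C\ell^3$. Let $J$ be the largest power of two at most $T/4$. Since $\gamma_s\ge\eta$ and $J-1\ge T/16$,
$$
m_J\le\frac{C\ell^3}{T\eta}=C\ell^3b.\tag{14}
$$

*Halving a window.* Let $j\le J/2$ be a power of two, and put $\rho_j=S_{2j}^{1/p}$. We claim that
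$$
m_j-m_{2j}\le C\ell^5\,\rho_j\,j^{-1/q}\,(1+\rho_j/D)^{2(p-1)}.\tag{15}
$$
Let $z=x_\tau$ attain $m_{2j}$. We may assume $\tau\le T-j$, since otherwise $m_j=m_{2j}$. Put $H=\lceil\log_2(8\ell T^2)\rceil\le C\ell$.

If $j\le H$, convexity and Hölder's inequality give
$$
m_j-m_{2j}\le G(x_T)-G(z)\le M_T(2j)^{1/q}\rho_j\le C\ell^2\rho_jj^{-1/q},
$$
where the last step uses $q\ge2$.

Now let $j>H$, and put $A(n)=\sum_{s=T-2j}^{n-1}a_s$. For $T-j<n\le T$, (10) and Lemma 6(b) give $T^{-2}\le A(n)\le8\ell$. Choose times $n_0<\dots<n_H=T$ in this range with spacing $\lfloor(j-1)/H\rfloor\ge j/(4H)$. By the choice of $H$, some $i$ has $A(n_{i+1})\le2A(n_i)$. Write $n=n_{i+1}$, and choose $\rho\in2^{\mathbb Z}$ with
$$
A(n)^{1/p}\le\rho<2A(n)^{1/p}.
$$
Then $\rho\in[1/T,16\ell]$ and $\rho\le2\rho_j$.

Since $T-2j\ge T/2$, the rule (3) gives $\gamma_s^p\ge\theta_TA(n_i)/(2j)$ for $n_i\le s<n$. Therefore
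$$
\sum_{s=n_i}^{n-1}\gamma_s\ge\frac{\rho\,j^{1/q}}{C\ell^2}.\tag{16}
$$
Apply (13) with this $\tau$, $z$, and $\rho$. Up to time $n$, its right side is at most
$$
B=5\ell\rho+\rho^pD^{1-p}\le C\ell\rho\,(1+\rho/D)^{p-1}.
$$
All terms on its left side are nonnegative, because $z$ is the best iterate of the window. Hence $\Phi(x_s)\le B$ for $\tau\le s\le n$, and
$$
(m_j-m_{2j})\sum_{s=n_i}^{n-1}\gamma_s\le38\ell B^2 .
$$
Together with (16), this proves (15).

*Long windows.* Let $j_*$ be the largest power of two at most $\min\{J,b^{-q}\}$. Since $1\le b^{-q}=TD\le T$, we have $1/8\le j_*b^q\le1$. For $j_*\le j\le J/2$, put $y=jb^q\in[1/8,1/D]$. Lemma 6(c) gives $\rho_j\le D(C\ell y)^{1/p}$. As $(2p-1)/p=1+1/q$, the right side of (15) is at most
$$
C\ell^5\,Db\,y^{-1/q}(C\ell y)^{1+1/q}\le C\ell^7Dby\le C\ell^7b .
$$
Summing over these at most $C\ell$ windows and using (14) yields
$$
m_{j_*}\le C\ell^8b.\tag{17}
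$$

*The cutoff.* Let $z=x_\tau$ attain $m_{j_*}$, and take $\rho\in2^{\mathbb Z}\cap[D,2D)$. Since $S_{j_*}\le96\ell D^p$, inequality (13) gives $\|x_T-z\|\le C\ell D$. Smoothness and $\|\nabla f(z)\|^2\le2G(z)$ now give
$$
G(x_T)\le2G(z)+\|x_T-z\|^2\le C\ell^8(b+D^2).\tag{18}
$$

*Short windows.* Let $j<j_*$ be a power of two, and again put $y=jb^q$. Lemma 6(a) and (10) give $\mathbb E\,S_{2j}\le32D^py$. By Markov's inequality and a union bound, except on probability $\delta/2$, all these windows satisfy $S_{2j}\le C\ell D^py/\delta$. Combined with Lemma 6(c), this gives
$$
\rho_j^p\le C\ell D^p\min\{1,y/\delta\}.
$$
Since $p\le q$, we have $\min\{1,y/\delta\}^{1/p}\le(y/\delta)^{1/q}$. Consequently,
$$
\rho_jj^{-1/q}\le C\ell Db\,\delta^{-1/q},\qquad(1+\rho_j/D)^{2(p-1)}\le C\ell .
$$
Summing (15) over the short windows and using (17) gives
$$
G(x_T)\le C\ell^8\bigl(b+Db\,\delta^{-1/q}\bigr).
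$$
This bound and (18) hold together with probability at least $1-\delta$, which proves (4). $\blacksquare$

## D Proofs of the Lower Bounds

### D.1 Walls and a Dominant Jump Size

Put $\mu=8b$ and $\mu_i=2^i\mu$ for $0\le i\le K$. Define the convex, $1$-smooth Huber functions
$$
W_i(y)=\begin{cases}y^2/2,&|y|\le\mu_i,\\ \mu_i|y|-\mu_i^2/2,&|y|\ge\mu_i.\end{cases}
$$
They satisfy $|W_i'|\le\mu_i$, and $W_i(y)\ge\mu_i|y|/2$ for $|y|\ge\mu_i$. In particular, $W_0(y-1)>b$ whenever $y\le1/2$.

**Lemma 8 (A dominant jump size).** *Let $J_t\in[0,1]$ be random variables that vanish for $t\ge N$. Suppose that $\mathbb P(J_t>0)\le\pi\le1/4$ and $\sum_t\mathbb E J_t\ge1/16$. Then there are $n<N$ and $h<1$ such that*
$$
h_0:=\frac1{32K\pi n}\le\min\Bigl\{h,\frac12\Bigr\},\qquad
\sum_{n\le t<2n}\mathbb P(J_t>h)\ge\frac1{128K^2h}.\tag{19}
$$

**Proof.** At most $K$ dyadic intervals cover $[1,N)$. One of them, $[n,2n)$, contributes at least $1/(16K)$ to $\sum_t\mathbb EJ_t$. Thus $\pi n\ge1/(16K)$ and $h_0\le1/2$. Within this interval, values $J_t\le h_0$ contribute at most $\pi nh_0=1/(32K)$.

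The other values lie in ranges $(h,2h]$ with $h=2^jh_0<1$ and $j\ge0$. There are at most $\log_2(16KN)\le2K$ such ranges. One of them contributes at least $1/(64K^2)$, which gives (19). $\blacksquare$

Both lower bounds select a wall in the same way. Suppose that
$$
b\le\varepsilon\le\frac{h_0^2}{2^{12}wK^2},\tag{20}
$$
and let $i$ be the smallest index with $\mu_i\ge16\varepsilon/h$. Then $1\le i\le K$ and
$$
\mu_i<\frac{32\varepsilon}h\le\frac{h_0^2}{128wK^2h}\le\frac h4,
\qquad W_i(y)>\varepsilon\ \text{ for }|y|\ge\frac h4 .\tag{21}
$$
Below, $P_*$ denotes $\max_{n\le t\le4n}\mathbb P\{G(x_t)>\varepsilon\}$.

### D.2 Proof of Theorem 3

*The instance.* Write $x=(x^0,\dots,x^K)$, and let
$$
f(x)=W_0(x^0-1)+\sum_{i=1}^KW_i(x^i).
$$
This objective satisfies Assumption 1 with $f^\star=0$. Put $\pi_i=\min\{1,(4K\mu_i)^q\}$ and $\pi=\pi_0$. The condition $\Lambda b\le1$ gives $\pi=(32Kb)^q\le1/(16wK)$.

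In each round, draw independent variables $Y_{i,t}\sim\operatorname{Bernoulli}(\pi_i)$ and a uniform sign $\xi_t$. The oracle returns
$$
g_t=\frac{Y_{0,t}}{\pi}\,\partial_0f(x_t)\Bigl(e_0+\xi_t\sum_{i=1}^Ke_i\Bigr)+\sum_{i=1}^K\frac{Y_{i,t}}{\pi_i}\,\partial_if(x_t)\,e_i .
$$
It is unbiased. A term with $\pi_i=1$ has no noise. Otherwise, $\mu_iY_{i,t}/\pi_i$ has $L^p$ norm $\mu_i\pi_i^{-1/q}=1/(4K)$. The noise therefore has conditional $L^p$ norm at most $2(\sqrt{K+1}+K)/(4K)\le1$.

*Required progress.* Call $t$ a *signal round* if $Y_{0,t}=1$. The coordinate $x^0$ can change only in a signal round or in the $w-1$ rounds after one. Let $t^+$ be the minimum of $t+w$ and the first signal round after $t$. For $t<N$, put
$$
J_t=Y_{0,t}\min\{1,|x^0_{t^+}-x^0_t|\},
$$
and put $J_t=0$ for $t\ge N$.

With probability at least $1/2-\pi w\ge1/4$, we have $x_N^0>1/2$ and no signal round in $(N-w,N)$. On this event, $x_N^0$ is the sum of the increments $x^0_{t^+}-x^0_t$ over the signal rounds $t<N$, so $\sum_tJ_t\ge1/2$. Lemma 8 therefore supplies $n$ and $h$, with
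$$
h_0=\frac D{(32K)^{q+1}}\le\frac12,\qquad n\ge\frac1{16K\pi}\ge w .
$$
For large $C_p$, this gives $D\le\Lambda$, and every $\varepsilon\in[b,D^2/\Lambda]$ satisfies (20). Fix such an $\varepsilon$ and its wall $i$. By (21),
$$
\pi\le\pi_i\le4K\mu_i\le\frac{h_0}{32wKh}\le\frac14 .\tag{22}
$$
The event $B_t=\{|x^i_t|\ge h/4\}$ implies $G(x_t)>\varepsilon$.

*Jumps land on the wall.* Call a signal round $t$ *clean* if $Y_{0,s}=0$ for $0<|s-t|<w$ and $Y_{i,s}=0$ for $|s-t|<w$. The probability that $t$ is a signal round and is not clean is at most $4w\pi\pi_i$.

The updates in rounds $t,\dots,t+w-1$ lie in the span of the gradients $g_s$ with $|s-t|<w$. If $t$ is clean, all of these gradients except $g_t$ vanish in coordinates $0$ and $i$. In these two coordinates, $g_t$ is a multiple of $(1,\xi_t)$. Hence $t^+=t+w$ and
$$
|x^i_{t+w}-x^i_t|=|x^0_{t+w}-x^0_t|.
$$
Thus a clean round with $J_t>h$ on which $B_t$ fails leads to $B_{t+w}$.

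*Time spent on the wall.* Let $m=\min\{n,\lfloor1/(4\pi_i)\rfloor\}\ge1$. For $n\le t<2n$, let $E_t$ be the event that both of the following hold:

- Round $t$ is clean, $J_t>h$, and $B_t$ fails.
- $Y_{0,s}=Y_{i,s}=0$ for $t+w\le s\le t+w+m-2$.

The second condition is independent of the first and has probability at least $1-2m\pi_i\ge1/2$. Since $Y_{0,t}$ is independent of $B_t$,
$$
\mathbb P(E_t)\ge\tfrac12\bigl[\mathbb P(J_t>h)-4w\pi\pi_i-\pi P_*\bigr].
$$
On $E_t$, the coordinate $x^i$ is constant at the $m$ times in $[t+w,t+w+m)$, so the gap exceeds $\varepsilon$ at all of them. These intervals lie in $[n,4n)$. They are disjoint, because two events $E_t$ and $E_{t'}$ with $t<t'$ can occur together only if $t'\ge t+m$.

By (22), $4wn\pi\pi_i\le1/(256K^2h)$. Counting the times with gap above $\varepsilon$ and using (19) gives
$$
3nP_*\ge m\sum_{n\le t<2n}\mathbb P(E_t)\ge\frac m2\Bigl[\frac1{256K^2h}-n\pi P_*\Bigr].
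$$
Since $m\pi\le1/4$, we obtain
$$
P_*\ge\frac m{1600K^2hn}.\tag{23}
$$
If $m=n$, this proves (5), because $Db/\varepsilon\le D\le(32K)^{q+1}$. Otherwise $m\ge1/(8\pi_i)$, and (21) gives $\pi_i\le(128K\varepsilon/h)^q$. Then
$$
P_*\ge\frac{h^{q-1}}{12800K^2(128K\varepsilon)^q\,n}.
$$
Now use $h\ge D/(32K)^{q+1}$ and $D^{q-1}/n=(Db)^q$. This proves (5) for large $C_p$. $\blacksquare$

### D.3 Proof of Theorem 4

Let $\varphi_t(v)=\eta_t\min\{v,\lambda_t\}$ be the length of the update for a gradient of size $v$. This function is nondecreasing, and $\varphi_t(\mu_i)\le2^i\varphi_t(\mu)$. Put
$$
\pi=(4\mu)^q,\qquad A=\frac{2\mu}\pi,\qquad u_t=\varphi_t(A),\qquad V=\sum_{t<N}\varphi_t(\mu).
$$
The condition $\Lambda b\le1$ gives $\pi\le1/4$ and $A\ge1$. Also $2A\pi^{1/p}=1$. Let $Y_t$ be i.i.d. $\operatorname{Bernoulli}(\pi)$.

*Progress against a backward drift.* First take $f(x)=W_0(x-1)$ with the centered additive noise $2\mu-AY_t$, whose $L^p$ norm is at most one. If $Y_t=0$, then $g_t\ge\mu$, and the iterate decreases by at least $\varphi_t(\mu)$. If $Y_t=1$, it increases by at most $u_t$. Since $\varphi_t(\mu)\le u_t$, we get $x_N\le2\sum_{t<N}Y_tu_t-V$. The hypothesis therefore implies
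$$
\mathbb P\Bigl\{2\sum_{t<N}Y_tu_t>V+\frac12\Bigr\}\ge\frac12.\tag{24}
$$

*Slow rounds carry the progress.* Put $L_i=\lfloor2^{-i}/(32K\pi)\rfloor$ for $1\le i\le K$. Call a round $t<N$ *late* if $t\ge N-L_1$. Call a round that is not late *quick* if
$$
\sum_{s=t+1}^{t+L_i}\varphi_s(\mu_i)>\frac{u_t}2\qquad\text{for some }1\le i\le K,
$$
and *slow* otherwise.

A spike $Y_t=1$ occurs in some late round with probability at most $\pi L_1\le1/8$. Summing the defining inequality over the quick rounds gives
$$
\sum_{t\text{ quick}}u_t\le2\sum_{i=1}^K2^iL_iV\le\frac V{16\pi}.
$$
By Markov's inequality, $2\sum_{t\text{ quick}}Y_tu_t>V$ has probability at most $1/8$. With (24), it follows that $\sum_{t\text{ slow}}Y_tu_t>1/4$ with probability at least $1/4$.

Lemma 8 thus applies to $J_t=Y_t\min\{1,u_t\}\mathbf 1\{t\text{ slow}\}$. It supplies $n$ and $h$, with $h_0=D/(32^{q+1}K)\le1/2$. As before, $D\le\Lambda$, and every $\varepsilon\in[b,D^2/\Lambda]$ satisfies (20). Fix such an $\varepsilon$ and its wall $i$.

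*Time spent on the wall.* Now take $f=W_i$ with additive noise $2AY_t\xi_t$, where the $\xi_t$ are independent uniform signs. This noise has $L^p$ norm one. Let $B_t=\{|x_t|\ge h/4\}$ and $m=\min\{n,L_i+1\}$. For $n\le t<2n$, let $E_t$ be the event that $J_t>h$, that $B_t$ fails, and that $Y_s=0$ for $t<s<t+m$.

On $E_t$ we have $|g_t|\ge A$, so the iterate moves by at least $u_t>h$, and $|x_{t+1}|\ge3u_t/4$. Since $t$ is slow, the next $m-1$ rounds move it by at most $u_t/2$ in total. Hence $B_{t+1},\dots,B_{t+m}$ all hold. The intervals $(t,t+m]$ for which $E_t$ occurs are disjoint, and
$$
\mathbb P(E_t)\ge\tfrac12\bigl[\mathbb P(J_t>h)-\pi P_*\bigr].
$$
Therefore
$$
3nP_*\ge\frac m2\Bigl[\frac1{128K^2h}-n\pi P_*\Bigr].
$$
Since $m\pi\le1/2$, inequality (23) holds again.

If $m=n$, this proves (6), because $Db/\varepsilon\le D\le32^{q+1}K$. Otherwise, (21) gives
$$
m\ge\frac\mu{32K\pi\mu_i}\ge\frac{\mu h}{1024K\pi\varepsilon}.
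$$
Substitute this into (23) and use $\mu/(\pi n)=8\cdot32^{-q}Db$. This proves (6) for large $C_p$. $\blacksquare$

## E Proof of Theorem 5

### E.1 Attainability

First let $\kappa=q$.

*Part 1.* Take the admissible sequence $b_t=\min\{t^{-\beta_p},\delta^{-1/q^2}t^{-1/q}\}$. In the first branch $D_t^2=b_t$, and in the second $D_t=\delta^{1/q}$. In either case the bracket in (4) is at most $2b_t$, which proves (7). Now put
$$
s=\frac{r-\beta_p}{\alpha_p-\beta_p}=q\,c_{\rm in}(r)\in(0,1].
$$
The inequality $\min\{X,Y\}\le X^{1-s}Y^s$ gives $b_t\le\delta^{-c_{\rm in}(r)/q}t^{-r}$.

*Part 2.* Take $b_t=t^{-r}$, so that $D_t=t^{qr-1}$ and $D_t^2/b_t=t^{c_{\rm in}(r)}$. With $s=c_{\rm free}(r)\in(0,1]$, the powers of $t$ cancel in
$$
\min\{D_t\delta^{-1/q},D_t^2/b_t\}\le(D_t\delta^{-1/q})^s(D_t^2/b_t)^{1-s}=\delta^{-s/q}.
$$

*Part 3.* Let $k\ge q$ and $b_t=t^{-r_k}$. Put $\delta_0=(b_t/D_t)^q\ge1/t$. The $k$th power of the minimum in (4) is at most $D_t^{2k}\min\{1,\delta_0/\delta\}$. Integrating the quantile bound (4) over $\delta$ gives
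$$
\mathbb E\,G(x_t)^k=\tilde O\bigl(b_t^k+b_t^qD_t^{2k-q}\bigr).
$$
The definition of $r_k$ makes these two terms equal. The case $k<q$ follows from the case $k=q$.

For $\kappa=1$, parts 1 and 2 are (8). The function $c_{\rm free}$ is strictly increasing and equals $1/k$ at $r=r_k$. For $\beta_p<r<r_k$, the $k$th power of the bound in (8) is therefore integrable in $\delta$, which gives part 3.

### E.2 Optimality

We let $N\to\infty$ and apply Theorem 3 or Theorem 4 with a polynomially small $b$. Then $\Lambda=N^{o(1)}$ and $\Lambda b\le1$ for large $N$. Write
$$
\varrho=N/n\ge1,\qquad D_*=\frac1{Nb^q},\qquad D=\varrho D_* .
$$
Both theorems give the tail $(Db/\varepsilon)^\kappa/\Lambda$ at some time in $[n,4n]$.

*Part 1.* Suppose that the bound $Ct^{-r}\delta^{-c}\log^\nu(et/\delta)$ is attainable with $\kappa c<c_{\rm in}(r)$ and $\nu\ge0$. Use the rule tuned to $\delta=N^{-\kappa\beta_p/2}$, and put $b=CN^{-r}\delta^{-c}\log^\nu(4eN/\delta)$. Since $\delta^{-c_{\rm in}(r)/\kappa}=N^{r-\beta_p}$, there is $\zeta>0$ with
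$$
b=N^{-\beta_p-\zeta+o(1)},\qquad D_*=N^{-\beta_p/2+q\zeta+o(1)}.
$$
On $[n,4n]$, the promised bound is at most $\varepsilon=\varrho^rb$. This level lies in $[b,D^2/\Lambda]$ for large $N$. At some time in this interval, the failure probability is therefore at least
$$
\frac{(\varrho^{1-r}D_*)^\kappa}\Lambda\ge\delta N^{\kappa q\zeta+o(1)}>\delta,
$$
a contradiction.

*A common step for parts 2 and 3.* In both parts, the assumed guarantee bounds the median at time $N$ by some $b=N^{-r+o(1)}$. Since $D_*\le D\le\Lambda$, we must have $r\le1/q$. Moreover,
$$
D_*=N^{qr-1+o(1)},\qquad \frac{D_*^2}b=N^{c_{\rm in}(r)+o(1)},\qquad \frac{D_*}b=N^{(q+1)r-1+o(1)}.\tag{25}
$$
If $r>\beta_p$, the level $\varepsilon=D^2/\Lambda$ is at least $b$ for large $N$. Some instance and some $t\in[n,4n]$ then satisfy
$$
\mathbb P\{G(x_t)>D^2/\Lambda\}\ge(b/D)^\kappa.\tag{26}
$$

*Part 2.* Suppose that $\kappa c<c_{\rm free}(r)\le1$. Apply the assumed guarantee with $\delta=(b/D)^\kappa/2$. By (26),
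$$
D^2\le N^{o(1)}\varrho^rb\,(D/b)^{\kappa c}.
$$
Since $2>r+\kappa c$ and $\varrho\ge1$, this implies $D_*^2/b\le N^{o(1)}(D_*/b)^{\kappa c}$. By (25), $\kappa c\ge c_{\rm free}(r)$, a contradiction.

*Part 3.* The bound $r\le1/q$ settles the case $k\le\kappa$. Let $k>\kappa$. Since $r_k>\beta_p$, we may assume $r>\beta_p$. By (26) and the assumed moment bound,
$$
D^{2k-\kappa}b^\kappa\le N^{o(1)}\varrho^{rk}b^k .
$$
Since $2k-\kappa>rk$, it follows that $D_*^{2k-\kappa}\le N^{o(1)}b^{k-\kappa}$. By (25), $(1-qr)(2k-\kappa)\ge r(k-\kappa)$, which is the inequality $r\le r_k$. $\blacksquare$
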